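# Recovered Independence is not Structural Independence: a Darmois–Skitovich Theorem for Shocks with a Shared Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent shocks become dependent when they are multiplied by a common random scale. We ask when a linear unmixing removes that dependence exactly, so that no diagnostic on the recovered shocks can find it. For centred shocks with finite variance we determine all cases. The recovered shocks are pairwise independent if and only if there are two of them, the unscaled shocks are symmetric beta, the scale is the geometric mean of two matching gamma variables, and the unmixing takes the sum and the difference. If the scale is unbounded, the same family accounts for every single independent pair, in any dimension $d$. At most $d^2/4$ pairs can then be independent, which is sharp for even $d$, and none can be if the scale is log-normal. In a bivariate recursive VAR, the exceptional family yields a process with exactly the law of a VAR–LiNGAM whose edge points the opposite way.

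## 1. Introduction

Distribution-based identification rests on the theorem of Darmois (1953) and Skitovich (1954): if two linear forms in independent variables are independent, every variable entering both is Gaussian. Independent non-Gaussian shocks can therefore be unmixed in only one way (Comon, 1994), and VAR–LiNGAM reads a causal order from that unmixing (Shimizu et al., 2006; Hyvärinen et al., 2010). The standard economic objection is that shocks share a volatility factor and so are not independent (Montiel Olea et al., 2022).

Doan Nguyen and Bucciol (2026) make an independence diagnostic on the *recovered* shocks the decisive layer of a credibility protocol. Their Lemma A.2 shows that a shared scale leaves every pair of recovered shocks dependent, whatever the unmixing, provided the unscaled shocks are Gaussian scale mixtures. This paper asks what happens without that proviso. A shared scale makes magnitudes move together, while mixing light-tailed shocks can make them move in opposite directions. Can the two effects cancel in the entire joint distribution?

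Our first contribution is to show that they can, and to find every system in which they do. The exceptions form a one-parameter family in dimension two. Its simplest member has uniform shocks and a gamma scale, and is unmixed into two independent Laplace shocks. With three or more shocks, no unmixing achieves even pairwise independence. We assume no densities, symmetry, higher moments or genericity.

Our second contribution concerns a single pair of recovered shocks in a system of any size, which is the setting of the Darmois–Skitovich theorem itself. For an unbounded scale, the same family is again the only exception. Under log-normal volatility, the dependence conclusion of Lemma A.2 therefore holds for *all* centred finite-variance shocks. An example shows that unboundedness cannot be dropped.

We then apply the classification to the bivariate design of Doan Nguyen and Bucciol. A shared-scale process in that design can be observationally equivalent to a VAR–LiNGAM, and whenever it is, the VAR–LiNGAM edge is reversed.

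## 2. Related literature

### 2.1. Independent linear forms

Chistyakov and Götze (2007) extend the Darmois–Skitovich theorem to forms with independent random coefficients; see also Klebanov (2021). A shared scale is the opposite case, since all coefficients of both forms are multiples of one random variable. Lukacs (1955) characterizes gamma variables by the independence of their sum and their ratio.

Two ideas in our proofs are borrowed. Deriving the existence of moments from independence goes back at least to Lancaster (1960). Our use of exponential tilting is guided by Balkema et al. (1999), who show that the normal and gamma laws are the only limits of tilted families.

### 2.2. Common volatility and causal discovery

Mesters and Zwiernik (2024) and Ribot et al. (2025) identify the mixing matrix in models that allow common variance, under genericity conditions on a higher-order tensor. The latter also note that the uniform law on a square remains pairwise mean independent after rotation by $\pi/4$.

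Closest to our application is Mesters et al. (2026, Theorem 2.1 and Example 2.2). With a unit edge, uniform shocks and a two-point scale, they show that fourth-order LiNGAM procedures select this rotation and reverse the causal order. The shocks recovered in their example are still dependent, so a consistent diagnostic exposes the failure. We determine when the failure is undetectable. To our knowledge, that question has not been studied.

### 2.3. Diagnostics on recovered shocks

For large systems, Doan Nguyen and Bucciol (2026) allow a family of pairwise tests in place of a joint test, and attach a weaker verdict to it. Duong et al. (2026) use such a family on bank returns, citing Lemma A.2. Our results show that against shared-scale alternatives the pairwise and joint hypotheses coincide.

## 3. Framework: shared scales and beta pairs

**Assumption 3.1.** The structural shocks are $e=Vu$. The components of $u=(u_1,\dots,u_d)^\top$, $d\ge2$, are independent, centred and non-degenerate, with finite variance. The scale $V>0$ is non-degenerate and independent of $u$, and $EV^2<\infty$.

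Mixing followed by unmixing gives recovered shocks
$$X=Me=Vw,\qquad w=Mu,$$
with $M=(m_{ij})$ non-singular. We scale the rows of $M$ so that all $w_i$ have the same variance. The scale is *unbounded* if $P(V>v)>0$ for every $v$.

Write $\Gamma_a$ for a gamma variable with shape $a$ and unit scale. Primes denote independent copies. For $\alpha>0$, let $\beta_\alpha$ have density proportional to $(1-x^2)^{\alpha-1}$ on $(-1,1)$, and let
$$V_\alpha=(\Gamma_{2\alpha}\Gamma_{\alpha+1/2})^{1/2},$$
with independent factors.

**Definition 3.1 (Beta pair).** The recovered shocks $X_i,X_k$ form a beta pair if, for some $\alpha,s,s'>0$:

1. $|m_{ij}|=|m_{kj}|$ for every $j$;
2. $w_i+w_k$ and $w_i-w_k$ both have the law of $s\beta_\alpha$;
3. $V$ has the law of $s'V_\alpha$.

By the first condition, $w_i+w_k$ and $w_i-w_k$ involve disjoint sets of the $u_j$, so they are independent.

**Proposition 3.1 (Beta pairs are independent).** *If $V_\alpha,\beta_\alpha,\beta_\alpha'$ are independent, then $V_\alpha(\beta_\alpha+\beta'_\alpha)$ and $V_\alpha(\beta_\alpha-\beta'_\alpha)$ are independent. Each has the variance-gamma law with characteristic function $(1+t^2)^{-\alpha}$.*

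*Proof.* Let $Y_1=\sqrt{2\Gamma_\alpha}\,Z_1$ and $Y_2=\sqrt{2\Gamma'_\alpha}\,Z_2$, with $Z_1,Z_2$ standard normal and all four variables independent. Then $Y_1,Y_2$ are independent with the stated law. The variables $T=\Gamma_\alpha+\Gamma_\alpha'$ and $\varrho=(\Gamma_\alpha-\Gamma_\alpha')/T$ are independent, with the laws of $\Gamma_{2\alpha}$ and $\beta_\alpha$. Hence
$$(Y_1+Y_2,\;Y_1-Y_2)=\sqrt{2T}\,W,$$
where $W$ is independent of $T$ and, given $\varrho$, is standard bivariate normal with correlation $\varrho$.

Suppose first that $p=2\alpha+1$ is an integer. Take independent $a,a'$ uniform on the unit sphere of $\mathbb R^p$, and an independent $Z\sim N(0,I_p)$. The projection of $a$ on any unit vector has the law of $\beta_\alpha$. Conditioning on $(a,a')$ shows that $(a^\top Z,a'^\top Z)$ has the law of $W$. Conditioning on $Z$ shows that it has the law of $|Z|(\beta_\alpha,\beta_\alpha')$. Since $|Z|^2$ has the law of $2\Gamma_{\alpha+1/2}$,
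$$(Y_1+Y_2,\;Y_1-Y_2)\overset{d}{=}2V_\alpha(\beta_\alpha,\beta_\alpha').$$
Every joint moment of either side is a rational function of $\alpha$, so the moments agree for all $\alpha>0$. They determine the law, because the left side has a finite moment generating function near zero. ∎

At $\alpha=1$, $\beta_1$ is uniform and $2V_1\overset{d}{=}\Gamma_3$. The proposition is then the familiar representation of two Laplace variables as a gamma multiple of a uniform point in the $\ell_1$ ball. For general $\alpha$ it amounts to a classical integral of three Bessel functions (Gradshteyn and Ryzhik, 2007, Section 6.5). Our contribution is the converse.

## 4. When a shared scale can be unmixed

Assumption 3.1 is maintained throughout. The theorems are proved in the appendices.

### 4.1. A single pair

**Theorem 4.1.** *Let $V$ be unbounded. Two recovered shocks are independent if and only if they form a beta pair.*

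Since $2V_\alpha\le\Gamma_{2\alpha}+\Gamma_{\alpha+1/2}$, the scale $V_\alpha$ has a finite exponential moment. Log-normal and power-tailed scales have none. They therefore leave every pair dependent, for every unmixing and all shock distributions.

**Theorem 4.2.** *Let $V$ be unbounded. No three recovered shocks are pairwise independent, and at most $\lfloor d^2/4\rfloor$ pairs are independent. The bound is attained for every even $d$.*

A bounded scale can hide from a single pair in other ways.

**Example 4.1.** Let $V$ be uniform on $(0,1)$ and let $u_3,u_4$ take the values $\pm\frac12$ with equal probability. Let $u_1,u_2$ have the symmetric Dickman-type law with Lévy density $1/(4|x|)$ on $[-1,1]$. Its moment generating function $f$ satisfies $tf'(t)/f(t)=(\cosh t-1)/2$. Put $w_1=u_1+u_3+u_4$ and $w_2=u_2+u_3-u_4$. Then
$$Ee^{v(tw_1+hw_2)}=f(vt)f(vh)\,\frac{\cosh vt+\cosh vh}{2}=\frac{d}{dv}\{vf(vt)f(vh)\}.$$
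Integrating over $v\in(0,1)$ gives $f(t)f(h)$, so $Vw_1$ and $Vw_2$ are independent.

### 4.2. The whole system

For the system as a whole, no condition on the support of $V$ is needed.

**Theorem 4.3.** *The following are equivalent.*

- *(a) The recovered shocks are pairwise independent.*
- *(b) The recovered shocks are jointly independent.*
- *(c) $d=2$ and the recovered shocks form a beta pair.*

In case (c), $u_1$ and $u_2$ are multiples of independent copies of $\beta_\alpha$. Up to order, sign and scale, the recovered shocks are the sum and the difference of the standardized structural shocks.

## 5. Consequences for independence support

### 5.1. Three or more variables

Standardize $u$, so that unmixings with uncorrelated outputs correspond to orthogonal $M$. Consider the sum of the pairwise population HSIC values of $X$, with fixed Gaussian kernels. It is continuous in $M$ by dominated convergence. For $d\ge3$ it is positive by Theorem 4.3, so it has a positive minimum over the orthogonal group. This lower bound depends on the shock distribution but not on the rotation that the recovery algorithm selects.

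### 5.2. Two variables

Consider the design of Doan Nguyen and Bucciol (2026),
$$x_t=\phi x_{t-1}+e^x_t,\qquad y_t=bx_t+\phi y_{t-1}+e^y_t,\qquad|\phi|<1.$$
Let the shock vectors be i.i.d. over time and satisfy Assumption 3.1. Choose units so that the two shocks have equal variance.

**Corollary 5.1 (Undetectable reversal).** *The innovations admit an acyclic representation with independent shocks if and only if $|b|=1$ and, for some $\alpha>0$, the shock vector has the law of a multiple of $V_\alpha(\beta_\alpha,\beta'_\alpha)$. That representation is unique. Its edge is $y\to x$, with coefficient $b/2$.*

*Proof.* The innovations are $e^x$ and $be^x+e^y$. By Theorem 4.3, independent recovered shocks require the stated law and must be multiples of $e^x+e^y$ and $e^x-e^y$. In an acyclic representation, one innovation is itself a recovered shock. It cannot be $e^x$, and it can be $be^x+e^y$ only if $|b|=1$. The other recovered shock must then be
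$$e^x-\tfrac b2(be^x+e^y)=\tfrac12(e^x-be^y).$$
Proposition 3.1 gives the converse. ∎

In this case the whole process has the law of a correctly specified VAR–LiNGAM with independent non-Gaussian shocks and an edge of size $1/2$. Every residual check, independence diagnostic and bootstrap frequency has the same distribution under the two models, at every sample size. Any procedure is as likely to certify the wrong direction under the first model as the right direction under the second.

## 6. Discussion: scope and open questions

The results concern population distributions and give no finite-sample power bounds. Corollary 5.1 does not contradict the credibility protocol, which maintains that there are no hidden common causes. It identifies the shared-scale violations of that condition that the protocol's diagnostics cannot reveal.

Three questions remain. First, single independent pairs under a bounded scale are not classified. Example 4.1 gives one, and Lemma A.2 of Doan Nguyen and Bucciol excludes them for Gaussian scale mixtures. Second, we do not determine the largest number of independent pairs for odd $d$. Third, the proofs use a single scale that is independent of $u$, and do not cover several volatility factors.

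## 7. Conclusion

A linear unmixing can remove the dependence created by a shared scale, but only for two beta shocks with a matching scale. In every other case some pair of recovered shocks stays dependent. When the exception produces an acyclic model in the recursive bivariate design, the recovered edge points the wrong way.

## Appendix A. Consequences of one independent pair

Normalize $EV^2=1$ and $\operatorname{Var}w_i=1$, and suppose that $X_1$ and $X_2$ are independent. Grouping the $u_j$ by the ratio of their two coefficients gives
$$w_1=\zeta_1+\sum_{j=1}^J\xi_j,\qquad w_2=\zeta_2+\sum_{j=1}^Jr_j\xi_j.$$
The $\zeta_i$ and $\xi_j$ are independent and centred, the $\xi_j$ are non-degenerate, and the $r_j$ are distinct and non-zero. The $\zeta_i$ may vanish.

Write
$$c_n=EV^n,\qquad v_n=c_{n+1}/c_n,\qquad\mu_q=EX_2^q,$$
and $\kappa_n$ for the $n$th cumulant. When all $c_n$ are finite, $v_n$ increases to $\bar v=\operatorname{ess\,sup}V\le\infty$. The constant $C$ may change from line to line. For formal power series, $F\ll G$ denotes coefficientwise inequality.

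**Lemma A.1 (Moments).** *We have $J\ge2$, and $V,w_1,w_2$ have moments of all orders. For integers $n,q\ge0$, and $A$ any of the events $\{w_1>0\}$, $\{w_1=0\}$, $\{w_1<0\}$,*
$$E[w_1^nw_2^q;A]=\mu_q\frac{c_n}{c_{n+q}}E[w_1^n;A].\tag{A.1}$$

*Proof.* Independence gives $1=c_4E[w_1^2w_2^2]$. If $J=0$ this forces $c_4=1$, so $V$ is degenerate. Also $0=E[X_1X_2]=\sum r_j\operatorname{Var}\xi_j$, which excludes $J=1$.

Suppose $X_1,X_2$ have finite moments of an integer order $p\ge2$. Then
$$0<E|X_1X_2|^p=c_{2p}E|w_1w_2|^p<\infty.$$
Thus $c_{2p}<\infty$. By Fubini's theorem, fixing all variables except $\xi_j$, also $E|\xi_j|^{2p}<\infty$.

Put $g(x)=\min(|x|,L)^{p+1}$ and $a=E|w_2|>0$. Independence of $X_1$ and $X_2$ gives $E[(V|w_2|-c_1a)g(Vw_1)]=0$. Independence of $w_2$ and $(V,\zeta_1)$ gives $E[V(|w_2|-a)g(V\zeta_1)]=0$. Therefore
$$aE[(V-c_1)g(Vw_1)]=-E\big[V(|w_2|-a)\{g(Vw_1)-g(V\zeta_1)\}\big].$$
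With $Y=\sum|\xi_j|$, the right side is at most
$$(p+1)c_{p+2}E[(|w_2|+a)\,Y(|\zeta_1|+Y)^p].$$
This bound does not depend on $L$, and it is finite because $p+2\le2p$. The left side equals $\frac a2E[(V-V')\{g(Vw_1)-g(V'w_1)\}]$, whose integrand is non-negative. Letting $L\to\infty$, Fatou's lemma gives
$$\operatorname{Cov}(V,V^{p+1})\,E|w_1|^{p+1}<\infty.$$
The covariance is positive, so $E|X_1|^{p+1}<\infty$. The same holds for $X_2$, and induction gives all moments.

Finally, $A$ is determined by $X_1$, so $E[X_1^nX_2^q;A]=\mu_qE[X_1^n;A]$. This is (A.1). ∎

Taking $q=1$ gives $E[w_1^nw_2]=0$ for all $n$. Hence the joint cumulant of $n-1$ copies of $w_1$ and one copy of $w_2$ vanishes. By symmetry,
$$\sum_jr_j\kappa_n(\xi_j)=0=\sum_jr_j^{n-1}\kappa_n(\xi_j),\qquad n\ge2.\tag{A.2}$$
Since $c_nc_q\le c_{n+q}$, we also have
$$E[|w_1|^nw_2^q;A]\le E[w_2^q]\,E[|w_1|^n;A]\qquad\text{for even }q.\tag{A.3}$$

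**Lemma A.2 (Majorants).** *Let $G$ be a formal power series with non-negative coefficients and $G(0)\ge1$. Suppose $G'\ll CG^k$ for an integer $k\ge2$. Then its radius of convergence $t_0$ is positive. If $t_0<\infty$, then $G(t)\to\infty$ as $t\uparrow t_0$.*

*Proof.* By induction on the coefficients, $G$ is majorized by the solution of $y'=Cy^k$, $y(0)=G(0)$. That solution has radius $\{C(k-1)G(0)^{k-1}\}^{-1}$. For $0<t<t_0$, the series $h\mapsto G(t+h)$ satisfies the same hypotheses. Its radius is $t_0-t$, because the coefficients are non-negative. Hence $t_0-t\ge\{C(k-1)G(t)^{k-1}\}^{-1}$. ∎

**Lemma A.3 (Exponential moments).**

*(i) Suppose every $u_j$ that enters $w_1$ also enters some $w_l$ with $X_l$ independent of $X_1$. Then $Ee^{tw_1}<\infty$ for $t$ near zero.*

*(ii) Suppose $Ee^{hw_2}<\infty$ for $h$ near zero, and $t_0=\sup\{t:Ee^{tw_1}<\infty\}$ lies in $(0,\infty)$. Then each $\xi_j$ satisfies $Ee^{t\xi_j}<\infty$ for some $t>t_0$.*

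*Proof.* (i) Let $\eta_1,\dots,\eta_k$ be the non-zero terms $m_{1j}u_j$, and let $Y=\sum|\eta_i|$. Fix $j$ and choose $w_l=\zeta+\sum b_i\eta_i$ as in the hypothesis, with $b_j\neq0$ and $\zeta$ independent of the $\eta_i$. By (A.3),
$$E\Big[\Big(\sum b_i\eta_i\Big)^2|w_1|^n\Big]\le E[w_l^2|w_1|^n]\le EY^n.$$
Jensen's inequality conditional on $\eta_j$ gives $E|\eta_j|^{n+2}\le E[\eta_j^2|w_1|^n]$. Expanding the square above then gives
$$E|\eta_j|^{n+2}\le C\Big(EY^n+\sum_{i\ne i'}E[|\eta_i\eta_{i'}|Y^n]\Big).$$
So $F(t)=\sum_n\sum_jE|\eta_j|^nt^n/n!$ satisfies $F''\ll C(F^k+F'^2F^{k-2})$. Lemma A.2 applies to $G=F+F'$.

(ii) Fix $h>0$ with $E\cosh(hw_2)<\infty$, and let $0<t<t_0$. Summing (A.3) on $\{w_1>0\}$ and bounding $e^{tw_1}$ by one elsewhere,
$$E[e^{tw_1}\cosh(hw_2)]\le(1+Ee^{tw_1})\,E\cosh(hw_2)<\infty.$$
Hence $Ee^{(t+|r_j|h)\xi_j}<\infty$. Take $t$ close to $t_0$. ∎

Suppose now that $K(t)=\log Ee^{tw_1}$ is finite for all $t\ge0$. Let $P_t$ have density $e^{tw_1-K(t)}$, and let $K_j(t)=\log Ee^{t\xi_j}$. The $\zeta_i$ and $\xi_j$ remain independent under $P_t$, so the $q$th cumulant of $w_2$ under $P_t$ is
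$$\kappa_q(\zeta_2)+\sum_jr_j^qK_j^{(q)}(t).\tag{A.4}$$
Let $N$ be, given $w_1$, a Poisson variable with mean $t\max(w_1,0)$.

**Lemma A.4 (Tilting).** *There is $\epsilon>0$ such that, as $t\to\infty$, $P_t(w_1\le\epsilon)=O(e^{-\epsilon t})$ and, for each $q\ge1$,*
$$E_tw_2^q=\mu_qE_t[c_N/c_{N+q}]+O(e^{-\epsilon t}).\tag{A.5}$$
*In particular $E_tw_2^q\to\mu_q/\bar v^{\,q}$.*

*Proof.* Choose $\epsilon$ with $P(w_1>2\epsilon)\ge\epsilon$. Then $e^{K(t)}\ge\epsilon e^{2\epsilon t}$. This gives the first claim, and shows that $\{w_1\le0\}$ contributes $O(e^{-\epsilon t})$ to both expectations in (A.5). On the complement,
$$P_t(N=n,\,w_1>0)=e^{-K(t)}E[w_1^n;w_1>0]\,t^n/n!.$$
Multiplying (A.1) by $e^{-K(t)}t^n/n!$ and summing gives (A.5). Finally, $N\to\infty$ in $P_t$-probability, and $c_n/c_{n+q}$ decreases to $\bar v^{-q}$. ∎

## Appendix B. Proof of Theorem 4.1

Proposition 3.1 gives sufficiency. For necessity, let $X_1,X_2$ be independent and $\bar v=\infty$. Steps 1–3 give a lower bound on the growth of the moments of $V$. Step 4 uses that bound to reduce the problem to two bounded variables, and Steps 5–6 identify the laws.

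**Step 1: the two forms involve the same shocks.** By (A.1) with $q=2$, $\operatorname{Var}\zeta_2\le c_n/c_{n+2}\to0$. So $\zeta_2=0$, and likewise $\zeta_1=0$. By Lemma A.3(i), both forms have finite moment generating functions near zero. Lemma A.3(ii), applied to $\pm w_1$, then shows that $K=\sum K_j$ is finite on $\mathbb R$. By (A.4) and Lemma A.4,
$$K''(t)\le CE_tw_2^2\to0\qquad(t\to\infty).\tag{B.1}$$
In particular $K''\le C_0$ on $[0,\infty)$ for some $C_0$.

**Step 2: concentration of $N$.** Put $\bar n(t)=tK'(t)$. This function increases continuously to infinity, and $\bar n(t)\le C_0t^2$. By (B.1), $w_1/K'(t)\to1$ in $P_t$-probability, and hence $N/\bar n(t)\to1$. We claim that
$$\sup_{t\ge1}E_t\Big[\Big(\frac{\bar n(t)}{N+1}\Big)^q\Big]<\infty\quad\text{for every }q.\tag{B.2}$$
A Poisson variable with mean $\lambda$ satisfies $E(N+1)^{-q}\le\min(1,q!\lambda^{-q})$. The expectation in (B.2) is therefore at most
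$$q!\,2^q+q!\,(K'(t)/\epsilon)^qP_t\big(w_1<K'(t)/2\big)+\bar n(t)^qP_t(w_1\le\epsilon).$$
The last term is bounded by Lemma A.4. Chernoff's inequality with parameter $K'(t)/(2C_0)\le t$ bounds the probability in the middle term by $\exp\{-K'(t)^2/(8C_0)\}$. This proves (B.2).

Let $R_n=\max_{0\le k\le n}(k+1)/v_k$. Since $v_k$ is increasing,
$$\frac1{v_k}\le R_n\max\Big\{\frac1{k+1},\frac1{n+1}\Big\}\quad\text{for all }k.\tag{B.3}$$
Also $c_N/c_{N+q}\le v_N^{-q}$. Combining (A.5) and (B.1)–(B.3) gives $K''(t)\le CR_n^2/\bar n(t)^2$ whenever $t\ge1$ and $\bar n(t)\le n$. The exponential error is absorbed because $R_n\ge R_0>0$. Thus $(K'^3)'\le CR_n^2/t^2$ in this range, and integration gives
$$K'(t)\le CR_n^{2/3}\qquad(t\ge1,\ \bar n(t)\le n).\tag{B.4}$$

**Step 3: $R_n$ is bounded.** Suppose not, and let $n\to\infty$ through indices with $R_n=(n+1)/v_n$. Fix $\delta\in(0,\frac14)$ and put
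$$I_n=\{t>0:(1-2\delta)n\le\bar n(t)\le(1-\delta)n\}.$$
Uniformly over $t\in I_n$, the event $(1-3\delta)(n+1)\le N+1\le n-q$ has $P_t$-probability tending to one. On this event, monotonicity of $v_k$ and (B.3) give
$$1\le v_n^q\,c_N/c_{N+q}\le(1-3\delta)^{-q}.$$
The middle quantity is uniformly integrable by (B.2) and (B.3). Moreover $v_n=O(n)=O(t^2)$. So (A.5) yields $E_t(v_nw_2)^q=\mu_q+O(\delta)+o(1)$. Passing to cumulants,
$$v_n^q\sum_jr_j^qK_j^{(q)}(t)=\kappa_q(X_2)+O(\delta)+o(1)\quad\text{uniformly on }I_n.\tag{B.5}$$

The case $q=2$ gives $0\le K_j''\le C/v_n^2$ on $I_n$. There we also have $t\le n/K'(1)$, so by (B.4),
$$\bar n'(t)=K'(t)+tK''(t)\le C(R_n^{2/3}+n/v_n^2).$$
Since $\bar n$ increases by $\delta n$ across $I_n$,
$$v_n/|I_n|\le C\delta^{-1}(R_n^{-1/3}+v_n^{-1})\to0.$$

Fix $q\ge3$. The function $H_n(s)=v_n^2\sum r_j^qK_j''(v_ns)$ is bounded by a constant on the interval $I_n/v_n$, whose length tends to infinity. By the mean value theorem for finite differences, $H_n^{(q-2)}$ is $o(1)$ at some point of that interval. This derivative is the left side of (B.5). Hence $\kappa_q(X_2)=O(\delta)$, and since $\delta$ is arbitrary, $X_2$ is standard normal. The sequence $R_n$ depends only on $V$, so $X_1$ is standard normal too.

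It follows that the moments of $\theta_1w_1+\theta_2w_2$ depend only on $|\theta|$, and its odd moments vanish. So the odd cumulants of $w_1$ vanish, and for even $n$,
$$\sum_j\kappa_n(\xi_j)(\theta_1+r_j\theta_2)^n=\kappa_n(w_1)|\theta|^n.$$
Let $\Pi(x)=\prod_j(x_2-r_jx_1)$ and apply $\Pi(\partial_\theta)^2$, which annihilates the left side. With $Z\sim N(0,I_2)$, $|\theta|^n$ is a positive multiple of $E(\theta^\top Z)^n$. For $n\ge2J$ its image is therefore a positive multiple of $E[\Pi(Z)^2(\theta^\top Z)^{n-2J}]$, which is positive for $\theta\neq0$.

Thus $\kappa_n(w_1)=0$ for $n\ge2J$, and $K$ is a polynomial. This contradicts (B.1), because $K''(0)=1$.

**Step 4: reduction to two variables.** By Step 3 and (B.4), $K'$ is bounded on $[1,\infty)$, so $w_1$ is bounded above. The same argument applies to $-w_1$ and $\pm w_2$. Put $L_i=\operatorname{ess\,sup}|w_i|$, and let $\mathcal P$ be the convex hull of the support of $(w_1,w_2)$. It is a sum of segments with directions $(1,r_j)$. It is therefore a centrally symmetric polygon with $2J$ sides, none of them horizontal or vertical.

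Let $\gamma_n=c_n/n!$. Step 3 gives $\ell=\limsup\gamma_n^{1/n}>0$. There is a subsequence along which
$$\max_{k\le n}\gamma_k\gamma_{n-k}\le e^{o(n)}\gamma_n.$$
Indeed, if $\ell<\infty$, take one with $\gamma_n^{1/n}\to\ell$. If $\ell=\infty$, take the indices at which $\gamma_n^{1/n}$ reaches a new maximum. Along this subsequence, independence gives
$$c_nE\Big(\frac{|w_1|}{L_1}+\frac{|w_2|}{L_2}\Big)^n=E\Big(\frac{|X_1|}{L_1}+\frac{|X_2|}{L_2}\Big)^n\le\sum_k\binom nkc_kc_{n-k}\le e^{o(n)}c_n.$$
Taking $n$th roots shows that $\mathcal P$ lies in the rhombus $|x|/L_1+|y|/L_2\le1$.

Since $E[w_1^nw_2]=0$ for all $n$, the point $E_t(w_1,w_2)=(K'(t),0)$ lies in $\mathcal P$ for every real $t$. Letting $t\to\pm\infty$ shows that the rightmost and leftmost vertices of $\mathcal P$ lie on the horizontal axis. Likewise, the top and bottom vertices lie on the vertical axis. The centre of $\mathcal P$ is the midpoint of both pairs, so it is the origin. These four vertices are then $(\pm L_1,0)$ and $(0,\pm L_2)$, and $\mathcal P$ equals the rhombus.

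Consequently $J=2$ and $r_1=-r_2$. As $w_1$ and $w_2$ have equal variances, we may label the $\xi_j$ so that
$$w_1=\xi_1+\xi_2,\qquad w_2=\xi_1-\xi_2.$$
This is condition 1 of Definition 3.1. By (A.2), the bounded variables $\xi_1,\xi_2$ have the same cumulants and no odd ones. They are identically distributed and symmetric, and so are $X_1,X_2$.

**Step 5: the beta law.** Put
$$S=X_1+X_2=2V\xi_1,\qquad D=X_1-X_2=2V\xi_2,$$
and let $\nu_n$ be the $n$th moment of $\xi_1/\operatorname{ess\,sup}|\xi_1|$. For even $n$ and $k\ge1$,
$$E[S^nD^{2k}]=\frac{\nu_{2k}\nu_n}{\nu_{n+2k}}\,ES^{n+2k},\tag{B.6}$$
and both expectations vanish for odd $n$. The fraction is non-increasing in $n$, with limit $\nu_{2k}$.

The variable $|\xi_1|$ is not constant, since otherwise $X_1X_2=0$ almost surely. So $\nu_2<1$, and for $k=1$, $n\ge2$ the fraction is at most $\nu_2^2/\nu_4<1$.

Let $f(t)=\sum EX_1^n\,t^n/n!$, a formal series with non-negative coefficients. The exponential generating functions of $E[S^nD^2]$ and $ES^{n+2}$ are $2(ff''-f'^2)$ and $2(ff''+f'^2)$. Hence (B.6) gives
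$$f''\ll ff''\ll1+Cf'^2.$$
By Lemma A.2 applied to $1+f'$, the series $f$ has a radius $t_*>0$, and $f'(t)\to\infty$ as $t\uparrow t_*$ if $t_*$ is finite.

For $0<t<t_*$, let $\tilde E_t$ denote expectation under the density $e^{tS}/f(t)^2$. Under this density $X_1,X_2$ are still i.i.d. For integers $a\ge0$ and $k\ge1$,
$$\tilde E_t[S^aD^{2k}]\big/\tilde E_t[S^{a+2k}]\to\nu_{2k}\qquad(t\uparrow t_*).\tag{B.7}$$
To see this, cancel $f(t)^2$. What remains is a ratio of two power series with non-negative coefficients, whose non-zero coefficients have ratio tending to $\nu_{2k}$ by (B.6). Any fixed term is negligible relative to the denominator $(f^2)^{(a+2k)}(t)$. Indeed, the denominator diverges if $t_*<\infty$, and it is not a polynomial if $t_*=\infty$.

Let $g_j(t)=\tilde E_tX_1^j/(\tilde E_tX_1)^j$, so that $g_0=g_1=1$. Write $\rho$ for the ratio in (B.7) with $k=1$. Expanding $\tilde E_t[S^aD^2-\rho S^{a+2}]=0$ gives
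$$2(1-\rho)g_{a+2}=\sum_{j=1}^{a+1}p_{a,j}(\rho)\,g_jg_{a+2-j},$$
where the $p_{a,j}$ are fixed affine functions. By induction, every $g_j(t)$ converges, and the limits are the unique solution of this recursion with $\rho=\nu_2$.

Define $\alpha>0$ by $\nu_2=1/(2\alpha+1)=E\beta_\alpha^2$. The ratio $(\Gamma_\alpha-\Gamma_\alpha')/(\Gamma_\alpha+\Gamma_\alpha')$ has the law of $\beta_\alpha$ and is independent of its denominator. So the moments of $\Gamma_\alpha/\alpha$ solve the recursion, and they are the limits of the $g_j$. Now (B.7) with $a=0$ gives
$$\nu_{2k}=\frac{E(\Gamma_\alpha-\Gamma_\alpha')^{2k}}{E(\Gamma_\alpha+\Gamma_\alpha')^{2k}}=E\beta_\alpha^{2k}.$$
This is condition 2 of Definition 3.1.

**Step 6: the scale.** For even $n$, (A.1) gives $c_{n+2}=c_nEw_1^n/E[w_1^nw_2^2]$. The law of $(w_1,w_2)$ thus determines the even moments of $V$. By Proposition 3.1, the moments of $V_\alpha/(EV_\alpha^2)^{1/2}$ obey the same recursion. After multiplication by an independent random sign, the two scales have the same moments, and the second has a finite exponential moment. Their laws therefore agree, which is condition 3. ∎

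## Appendix C. Proofs of Theorems 4.2 and 4.3

*Proof of Theorem 4.2.* Suppose $X_1,X_2,X_3$ are pairwise independent. By Theorem 4.1, each pair is a beta pair. The index $\alpha$ is common to the three pairs, because $EV_\alpha^4/(EV_\alpha^2)^2=1+3/(2\alpha)$. So is $s$, because the $w_i$ are uncorrelated with equal variances. Grouping the shocks by the signs of their coefficients gives
$$w_1=\eta_0+\eta_1+\eta_2+\eta_3,\qquad w_2=\eta_0+\eta_1-\eta_2-\eta_3,\qquad w_3=\eta_0-\eta_1+\eta_2-\eta_3,$$
with the $\eta_i$ independent, bounded and possibly zero.

The variables $\eta_0+\eta_1$, $\eta_0+\eta_2$ and $\eta_1-\eta_2$ all have the law of $s\beta_\alpha/2$. Comparing cumulants of the first two shows that $\eta_1\overset d=\eta_2$. The third then has a non-negative characteristic function. But for $t>0$ the characteristic function of $\beta_\alpha$ is a positive multiple of $t^{1/2-\alpha}J_{\alpha-1/2}(t)$, and the Bessel function $J_{\alpha-1/2}$ changes sign. This is a contradiction.

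The graph of independent pairs thus has no triangle. By Mantel's (1907) theorem it has at most $\lfloor d^2/4\rfloor$ edges.

For sharpness, let $d=2k$ and $V=V_1$. Take independent $z_1,\dots,z_k$, where $z_j=\pm2^{-j}$ with equal probability for $j<k$, and $z_k$ is uniform on $[-2^{1-k},2^{1-k}]$. Their sum is uniform on $[-1,1]$. Let $u=(z,z')$. Choose a basis of $\mathbb R^k$ consisting of sign vectors, and let the $w_i$ be the $2k$ linearly independent forms
$$\sum_j\sigma_j(z_j+z_j'),\qquad\sum_j\tau_j(z_j-z_j'),$$
with $\sigma$ and $\tau$ ranging over that basis.

Take one form of each kind. Their half-sum and half-difference each contain, with a sign, exactly one of $z_j,z_j'$ for every $j$. Both are therefore uniform on $[-1,1]$. This gives $k^2$ beta pairs. ∎

*Proof of Theorem 4.3.* Proposition 3.1 shows that (c) implies (b), and (b) implies (a). Assume (a). If $V$ is unbounded, Theorems 4.1 and 4.2 give (c). It remains to exclude $\bar v<\infty$.

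Normalize as in Appendix A and standardize $u$. The $w_i$ are uncorrelated, so $M$ is orthogonal. By Lemma A.1, every $u_j$ has all moments. By (A.2), the vector $(m_{ij}^{n-1}\kappa_n(u_j))_j$ is orthogonal to every row of $M$ except the $i$th. Its inner product with that row is $\kappa_n(w_i)$. Hence
$$m_{ij}^{n-1}\kappa_n(u_j)=m_{ij}\,\kappa_n(w_i),\qquad n\ge2.\tag{C.1}$$
Define the overlaps
$$\omega_1=\sum_{j:\,m_{2j}\neq0}m_{1j}^2,\qquad\omega_2=\sum_{j:\,m_{1j}\neq0}m_{2j}^2.$$
They are positive by Lemma A.1. Label the first two rows so that $\omega_2\le\omega_1$.

We first check that Lemma A.4 applies. Every row of $M$ has at least two non-zero entries by Lemma A.1. By orthogonality, so does every column. Lemma A.3(i) therefore applies to every $w_i$. By (C.1), $K_1=(\operatorname{Var}\xi_1)K$ near zero, and by analyticity this holds on $[0,t_0)$.

If $t_0$ were finite, Lemma A.3(ii) would continue $K$, and hence $Ee^{tw_1}$, analytically past $t_0$. This is impossible, because the abscissa of convergence of the Laplace transform of a positive measure is a singular point (Widder, 1941, Chapter II). So $t_0=\infty$.

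By Lemma A.4 and (A.4) with $q=2$, each $K_j''$ is bounded on $[0,\infty)$, and so is $H=\sum r_j^4K_j''$. With $q=4$, the same results give
$$H''(t)\to\kappa_4(X_2)/\bar v^4-\kappa_4(\zeta_2).$$
The second derivative of a bounded function cannot have a non-zero limit. Therefore
$$\kappa_4(X_2)=\bar v^4\kappa_4(\zeta_2).\tag{C.2}$$

Put $\lambda=\kappa_4(w_2)$. By (C.1), $m_{2j}^2\kappa_4(u_j)=\lambda$ whenever $m_{2j}\neq0$. Consequently
$$\kappa_4(\zeta_2)=(1-\omega_2)\lambda,\qquad1=E[X_1^2X_2^2]=c_4(1+\omega_1\lambda).$$
Since $c_4>1$, the second identity shows that $\lambda\neq0$. It also gives
$$\kappa_4(X_2)=c_4(3+\lambda)-3=c_4\lambda(1-3\omega_1).$$
Substituting in (C.2) and dividing by $\lambda$,
$$c_4(1-3\omega_1)=\bar v^4(1-\omega_2)\ge c_4(1-\omega_1).$$
This contradicts $\omega_1>0$. ∎
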